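# When can the state space of an additive dynamic program be trimmed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dynamic program is *additive* if every transition adds a non-negative vector of fixed dimension to the state, and if cost and feasibility depend only on the final state. We classify the objective functions of such programs, without assuming monotonicity, convexity or continuity.

For a semialgebraic objective, the state space can always be trimmed to quasi-polynomial size if and only if certain configurations, called isolated cubes, have at most polylogarithmic dimension. In that case there is a deterministic approximation scheme that is quasi-polynomial in the input size and in $1/\varepsilon$. Otherwise there is no such scheme of any kind, under a circuit lower bound hypothesis for 3-SAT.

For a piecewise linear objective we prove a sharper dichotomy. Either there is a fully polynomial time approximation scheme (FPTAS), or approximation within some constant factor is NP-hard. Which case holds is decidable.

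**Keywords:** Approximation scheme; FPTAS; dynamic programming; dichotomy theorem; semialgebraic function.

## 1 Introduction

Suppose that a dynamic program solves an optimization problem, but has exponentially many states. We would like to find a solution within a factor $1+\varepsilon$ of the optimum much faster. An algorithm that does so in time polynomial in the input size $n$ and in $1/\varepsilon$ is an FPTAS. If the time is quasi-polynomial, that is, $2^{(\log (n/\varepsilon))^{O(1)}}$, we call it a QFPTAS. Since the work of Ibarra & Kim [9], a standard method has been to *trim* the state space: one keeps a few states that can stand in for all the others, whatever the later decisions are.

Woeginger [21] gave general conditions under which trimming yields an FPTAS. He also described the ideal result, a theorem that tells us both when a problem has an FPTAS and when it has none, and he exhibited hard problems just outside his conditions.

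Further sufficient conditions have been found since. Halman et al. [7] treat monotone and convex stochastic programs with a scalar state. The approximate Pareto sets of Papadimitriou & Yannakakis [17] lead to schemes for objectives that react mildly to relative errors (Mittal & Schulz [14], Yang & Nikolova [22]), and one criterion can be kept exact (Herzel et al. [8]). Quasi-concave objectives can be minimized by enumerating extreme points, which for paths takes quasi-polynomial time (Nikolova et al. [16], Barth, Funke & Proissl [2]). These results do not say which other objectives are tractable, or whether some other method can succeed where trimming fails.

We address both questions for additive dynamic programs. An instance is an acyclic network whose arcs carry vectors of fixed dimension, and we seek a path that minimizes a fixed function $G$ of the sum of its vectors. Knapsack problems, makespan scheduling on a fixed number of machines, and non-linear routing in acyclic networks have this form. We classify the functions $G$, with the network as part of the input.

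Our main result says that for semialgebraic $G$ there is only one obstruction to trimming. It is a cube whose center has a noticeably better value than all its other grid points. If all such cubes have polylogarithmic dimension, then the state space can be trimmed to quasi-polynomial size, and there is a QFPTAS. If not, such trimming is impossible, and under a circuit lower bound hypothesis for 3-SAT there is no QFPTAS at all. Under that hypothesis, trimming is therefore a complete method for this class at the quasi-polynomial scale.

For piecewise linear $G$ we settle the question at the polynomial scale. Here the obstruction is a line segment, which we call a needle. Without long needles there is an FPTAS, and with them approximation is NP-hard. The criterion is decidable.

The main work lies in the algorithm, since the absence of cubes provides neither a dominance order nor a notion of closeness between states. We use the Sauer–Shelah lemma to turn it into many local moves, and a random potential to orient these moves. A simple version of the container method of Balogh, Morris & Samotij [1] and Saxton & Thomason [19] then confines the locally optimal solutions to a few subcubes. The repeated doubling of paths that we use is familiar from parametric shortest paths (Gusfield [6], Megiddo [13]). The piecewise linear case uses dominating sets in tournaments, which Bazgan et al. [4] applied earlier to partially exact Pareto sets.

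**Organization of the paper.** Section 2 lists the standard tools. Section 3 states the two theorems, and Sections 4 and 5 prove them. Section 6 gives examples, Section 7 discusses the scope of the results, and Section 8 lists what remains open.

## 2 Notations and elementary definitions

We write $[m]=\{1,\dots,m\}$ and $\mathbb R_+=[0,\infty)$. Logarithms have base two, and inequalities between vectors are coordinatewise. The *size* of rational data is the length of its binary encoding. Given vectors $u_1,\dots,u_m$, we abbreviate $u(a)=\sum_j a_ju_j$. Constants may depend on the objective function. Throughout, $0<\varepsilon\le1$ and $n\ge2$.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with rational coefficients. A function with values in $[0,\infty]$ is semialgebraic if its domain and the graph of its finite part are.

**Proposition 2.1** (see [3])

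*(i) Every first-order formula over the ordered field $\mathbb R$ can be effectively converted into an equivalent quantifier-free formula.*

*(ii) If the degree and the number of variables are fixed, then $k\ge2$ polynomials with rational coefficients realize at most $k^{O(1)}$ sign vectors. These can be listed in polynomial time.*

*(iii) A semialgebraic function $f:[1,\infty)\to\mathbb R$ satisfies $f(x)\le x^c$ for some $c$ and all large $x$.*

**Proposition 2.2** (Sauer [18], Shelah [20]) *If a set $A\subseteq\{0,1\}^q$ has more than $\sum_{i<r}\binom qi$ elements, then there are $r$ coordinates on which $A$ shows all $2^r$ patterns.*

**Proposition 2.3** (McDiarmid [12]) *Let $f$ be a function of $B$ independent random variables, and suppose that changing one variable changes $f$ by at most $d$. Then $\Pr[f\le \mathbb Ef-t]\le\exp(-2t^2/(Bd^2))$ for $t>0$.*

## 3 Formulation of the main results

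Fix a function $G:\mathbb R^\alpha\times\mathbb R_+^\beta\to[0,\infty]$. Its first argument holds the parameters of an instance, such as capacities. Its second argument is the state.

**Definition 3.1** *(The problem $\mathrm{ADD}(G)$)*
A *network* is an acyclic directed multigraph with a source and a different sink reachable from it, and with a vector from $\mathbb Q_+^\beta$ on each arc. The *state* $s(P)$ of a path $P$ is the sum of its arc vectors. An instance of $\mathrm{ADD}(G)$ consists of a network and a vector $\theta\in\mathbb Q^\alpha$. The goal is to find a source-sink path that minimizes $G(\theta,s(P))$.

The value $\infty$ expresses infeasibility. Maximization problems are covered by taking reciprocals, with $1/0=\infty$ and $1/\infty=0$.

A *chain* is a network that consists of a sequence of phases, each a bundle of parallel arcs. Chains correspond to the programs of [21] whose transitions are unconditional translations. Our algorithms work for all networks, and the lower bounds in both theorems hold for chains.

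**Definition 3.2** *(Trimming)*
Consider a network of size at most $n$. A set $\mathcal T$ of source-sink paths is an *$(n,\varepsilon)$-trimming* if for all rational $\theta$ and $y\ge0$ of size at most $n$,
$$\min_{P\in\mathcal T}G(\theta,y+s(P))\ \le\ (1+\varepsilon)\min_{P}G(\theta,y+s(P)),$$
where the second minimum is over all source-sink paths.

The vector $y$ stands for the contribution of all later decisions. We put no restriction on how a trimming is found.

**Definition 3.3** *(Isolated cubes)*
Let $\Delta>1$ and $s\ge0$. A tuple $(\theta,s,u_1,\dots,u_r)$ with $u_j\in\mathbb R^\beta$ is a *$\Delta$-isolated $r$-cube* if every non-zero $a\in\{-1,0,1\}^r$ satisfies
$$s+u(a)\ge0\qquad\text{and}\qquad G(\theta,s+u(a))>\Delta\, G(\theta,s).$$
The *isolation dimension* $\rho(N)$ is the largest $r$ for which there is a rational $(1+1/N)$-isolated $r$-cube of size at most $N$. It is $0$ if there is none.

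This quantity depends on $G$ alone, and involves neither networks nor algorithms. One implication below needs a non-uniform, almost-everywhere variant of the exponential time hypothesis [10], in which any positive exponent suffices.

**Hypothesis H.** *There is a $\gamma>0$ such that, for all sufficiently large $k$, no Boolean circuit of size $2^{k^\gamma}$ decides satisfiability of 3-CNF formulas with $k$ clauses.*

**Theorem 3.4** *(Main result)*
*Let $G$ be semialgebraic, and consider the following statements.*

*(i) $\rho(N)\le(\log N)^{O(1)}$ as $N\to\infty$.*

*(ii) Every network of size at most $n$ has, for every $\varepsilon$, an $(n,\varepsilon)$-trimming of cardinality quasi-polynomial in $n/\varepsilon$.*

*(iii) $\mathrm{ADD}(G)$ has a deterministic QFPTAS.*

*Then (i) and (ii) are equivalent, and they imply (iii). Under Hypothesis H, all three are equivalent.*

We turn to the second result. A finite family of rational affine functions divides $\mathbb R^\alpha\times\mathbb R_+^\beta$ into convex *cells*, one for each realized sign vector. We call $G$ *piecewise linear* if for some such family, one of the two functions $G$ and $1/G$ is, on each cell, either rational affine or identically $\infty$. This allows discontinuities and arbitrary Boolean combinations of linear constraints.

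**Definition 3.5** *(Needles)*
Let $\Delta>1$ and $K\ge1$. A real triple $(\theta,s,u)$ is a *$(\Delta,K)$-needle* if
$$s+\tau u\ge0\quad\text{and}\quad G(\theta,s+\tau u)>\Delta\,G(\theta,s)\qquad\text{for all real }\tau\text{ with }1\le|\tau|\le K.$$
We say that $G$ *has long needles* if for some $\Delta>1$ there are $(\Delta,K)$-needles for all $K$.

**Theorem 3.6** *(Dichotomy for piecewise linear objectives)*
*Let $G$ be piecewise linear.*

*(i) If $G$ does not have long needles, then $\mathrm{ADD}(G)$ has an FPTAS.*

*(ii) If $G$ has long needles, then for some $\Delta>1$ it is NP-hard to approximate $\mathrm{ADD}(G)$ within a factor $\Delta$.*

*(iii) Whether $G$ has long needles is decidable from its description.*

## 4 Proof of the main result

### 4.1 Isolated cubes are obstructions

Let $(\theta,s,u_1,\dots,u_r)$ be a rational $\Delta$-isolated cube. Let $x_j(1)$ and $x_j(0)$ be the coordinatewise positive and negative parts of $u_j$. Both are non-negative, and $u_j=x_j(1)-x_j(0)$. Moreover,
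$$s-\sum_{j}\bigl(x_j(0)+x_j(1)\bigr)\ \ge\ 0, \tag{1}$$
because each coordinate of this vector is the corresponding coordinate of some point $s+u(a)$.

**Lemma 4.1** *Given the cube and a 3-CNF formula with at most $r/3$ clauses, one can construct in polynomial time a chain instance with the following property. If the formula is satisfiable, then every $\Delta$-approximate path displays a satisfying assignment.*

**Proof.** Number the occurrences of variables in the formula. After discarding generators, we may assume that there are exactly $r$ of them. The chain has three kinds of phases.

- The first phase adds the vector in (1).
- For each variable, one phase chooses a truth value $t$ and adds $x_j(t)$ for every occurrence $j$ of that variable.
- For each clause, one phase chooses values $t'_j$ for its occurrences $j$ so that the clause is satisfied, and adds the vectors $x_j(1-t'_j)$.

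Let $t_j$ be the value chosen in the variable phase that contains occurrence $j$. The final state is $s+\sum_j(t_j-t'_j)u_j$. If the formula is satisfiable, some path has $t_j=t'_j$ for all $j$, and its value is $G(\theta,s)$. Every path with a disagreement has value greater than $\Delta G(\theta,s)$. So a $\Delta$-approximate path has no disagreement. ∎

**Lemma 4.2** *For some $n\le N^{O(1)}$ there is a chain of size at most $n$ whose $(n,1/N)$-trimmings all have at least $2^{\rho(N)}$ paths.*

**Proof.** We may assume $r=\rho(N)\ge1$. Take a cube that attains $\rho(N)$, and let phase $j$ choose between $x_j(0)$ and $x_j(1)$. The paths $P_z$ are indexed by $z\in\{0,1\}^r$. By (1), the vector $y_z=s-s(P_z)$ is non-negative, and it has size $O(N)$. Since
$$y_z+s(P_{z'})=s+u(z'-z),$$
the only path within a factor $1+1/N$ of the optimum for $(\theta,y_z)$ is $P_z$. ∎

### 4.2 Making many binary choices at once

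Fix an integer $r\ge1$, a rational $\Delta>1$, and vectors $u_1,\dots,u_m\in\mathbb Q^\beta$. The running times in this subsection omit a factor polynomial in the size of these data.

A *context* is a triple $(\theta,b,J)$ with $\theta\in\mathbb Q^\alpha$, $b\in\mathbb Q^\beta$ and $J\subseteq[m]$, such that for every $z\in\{0,1\}^m$:

- the state $s_z=b+\sum_{j\in J}z_ju_j$ is non-negative;
- there are no indices $j_1<\dots<j_r$ in $[m]$ for which $(\theta,s_z,u_{j_1},\dots,u_{j_r})$ is a $\Delta$-isolated cube.

In a given context we put $\operatorname{cost}(z)=G(\theta,s_z)$. Coordinates outside $J$ do not affect the cost. The algorithms in the next two lemmas do not know the context.

**Lemma 4.3** *There is a constant $c$ with the following property. Let $B$ be an integer with $c\,r^3\log(3m)\le B\le m$. In time $2^B(3m)^{O(r)}$ one can compute a list of $(3m)^{O(r)}$ partial 0/1-assignments such that:*

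*(i) each of them fixes at least $m/(128r)$ coordinates;*

*(ii) for every context and every $z\in\{0,1\}^m$, some $z'\in\{0,1\}^m$ extends a listed assignment and satisfies $\operatorname{cost}(z')\le\Delta^m\operatorname{cost}(z)$.*

**Proof.** Put $q=2r$. A *literal* is a pair $(j,t)\in[m]\times\{0,1\}$, read as "$z_j=t$". A *move* is a non-zero vector $a\in\{-1,0,1\}^m$ with at most $r$ non-zero entries. The move *requires* the literal $(j,0)$ if $a_j=1$, and the literal $(j,1)$ if $a_j=-1$. Thus $z+a\in\{0,1\}^m$ exactly when $z$ satisfies the required literals. There are at most $(3m)^r$ moves.

*Step 1: Patterns.* The *pattern* of a real pair $(\theta,s)$ with $s\ge0$ is the set of moves $a$ for which
$$s+u(a)\not\ge0\qquad\text{or}\qquad G(\theta,s+u(a))\le\Delta\,G(\theta,s). \tag{2}$$
By Proposition 2.1(i), condition (2) is a fixed quantifier-free formula in $\theta$, $s$, $u(a)$ and $\Delta$. Hence the pattern is determined by the signs of $O((3m)^r)$ polynomials of bounded degree in the $\alpha+\beta$ variables $(\theta,s)$. By Proposition 2.1(ii), there are $(3m)^{O(r)}$ patterns, and we can list them.

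A pattern $\Pi$ is *rich* if every $r$-element subset of $[m]$ contains the support of a move in $\Pi$. In a context, the pattern of $(\theta,s_z)$ is rich for every $z$, since a subset without such a move would give an isolated cube. We keep only the rich patterns.

Let $\Pi$ be rich, and let $R$ be a set of $q$ coordinates. We claim that *at least half of the assignments on $R$ contain all the literals required by some move in $\Pi$.* Indeed, by richness the remaining assignments do not show all $2^r$ combinations of values on any $r$ coordinates. By Proposition 2.2, their number is at most $\sum_{i<r}\binom{2r}i<2^{q-1}$.

*Step 2: A potential.* Partition $[m]$ into $B$ blocks, each of size at most $2m/B$. Consider the vectors $w\in\{-1,1\}^m$ that are constant on every block. A sequence of $q$ literals, with repetitions allowed, is *forbidden* for $(\Pi,w)$ if it contains all the literals required by some $a\in\Pi$ with $w\cdot a<0$. Let $f(\Pi,w)$ be the fraction of the $(2m)^q$ sequences that are forbidden. We claim that some $w$ satisfies
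$$f(\Pi,w)\ge\tfrac1{32}\qquad\text{for all rich }\Pi. \tag{3}$$

Choose the $B$ block signs independently and uniformly, and fix a rich $\Pi$. For a uniformly random sequence of $q$ literals, the following hold.

- Its coordinates lie in $q$ different blocks with probability at least $1-q^2/B$. This is at least $1/2$ if $c$ is large.
- Given such coordinates, with probability at least $1/2$ the sequence contains the literals required by some $a\in\Pi$, by Step 1.
- Fix such a sequence and such a move $a$. Then $w\cdot a$ is a non-empty sum of independent signs. It is symmetric and vanishes with probability at most $1/2$, so it is negative with probability at least $1/4$.

Therefore $\mathbb E f(\Pi,w)\ge1/16$. Changing the sign of one block affects only the sequences that meet this block, so it changes $f$ by at most $2q/B$. Proposition 2.3 gives
$$\Pr\bigl[f(\Pi,w)<\tfrac1{32}\bigr]\le\exp\bigl(-B/(2048q^2)\bigr).$$
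For large $c$, the sum of these bounds over the $(3m)^{O(r)}$ patterns is less than one. This proves the claim. We find a vector $w$ satisfying (3) by trying all $2^B$ candidates, and we fix it.

*Step 3: The list.* Let $\Pi$ be rich. For a sequence $\sigma$ of at most $q$ literals, let $f_\Pi(\sigma)$ be the fraction of its extensions to length $q$ that are forbidden. Put $\eta=1/(64q)$. For $|\sigma|<q$, define the set of literals
$$E(\Pi,\sigma)=\{\lambda:\ f_\Pi(\sigma\lambda)\ge f_\Pi(\sigma)-\eta\}.$$

Let $p$ be the fraction of all $2m$ literals that lie in this set. If $f_\Pi(\sigma)\le\eta$, then $p=1$. Otherwise, since $f_\Pi(\sigma)$ is the average of the values $f_\Pi(\sigma\lambda)\le1$, we have $f_\Pi(\sigma)\le p+f_\Pi(\sigma)-\eta$. In both cases $p\ge\eta$. So the literals in $E(\Pi,\sigma)$ involve at least $\eta m=m/(128r)$ coordinates.

For each such coordinate $j$, choose one literal $(j,t)\in E(\Pi,\sigma)$ and fix coordinate $j$ to $1-t$. This defines one partial assignment for each pair $(\Pi,\sigma)$, and these assignments form our list. Property (i) holds, and exhaustive enumeration computes the list within the stated time.

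*Step 4: Property (ii).* Fix a context and a vector $z$. As long as possible, replace $z$ by $z+a$, where $a$ is a move supported in $J$ with
$$z+a\in\{0,1\}^m,\qquad w\cdot a<0,\qquad \operatorname{cost}(z+a)\le\Delta\operatorname{cost}(z).$$
Each replacement decreases the integer $w\cdot z$, whose range has length $m$. So the process stops after at most $m$ replacements, at a vector $z'$ whose cost is at most $\Delta^m$ times the original cost.

Let $\Pi$ be the pattern of $(\theta,s_{z'})$, and let $\Lambda=\{(j,z'_j):j\in J\}$. No sequence of literals from $\Lambda$ is forbidden. Otherwise there would be a move $a\in\Pi$, supported in $J$, with $w\cdot a<0$ and $z'+a\in\{0,1\}^m$. Then $s_{z'}+u(a)=s_{z'+a}\ge0$, so the second alternative in (2) would hold, and the process would not have stopped.

Now start with the empty sequence $\sigma$. While $|\sigma|<q$ and $E(\Pi,\sigma)$ meets $\Lambda$, append a literal from the intersection. If $\sigma$ reached length $q$, then (3) would give $f_\Pi(\sigma)\ge1/32-q\eta>0$, and $\sigma$ would be forbidden. Hence we arrive at a sequence $\sigma$ with $|\sigma|<q$ and $E(\Pi,\sigma)\cap\Lambda=\emptyset$.

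It follows that $z'$ agrees with the partial assignment of $(\Pi,\sigma)$ on all fixed coordinates in $J$. The coordinates outside $J$ can be adjusted without changing the cost. ∎

**Lemma 4.4** *In time $2^{O(r^3\log^2(3m))}$ one can compute a set $Z\subseteq\{0,1\}^m$ such that, in every context,*
$$\min_{z\in Z}\operatorname{cost}(z)\ \le\ \Delta^{m^2}\min_{z\in\{0,1\}^m}\operatorname{cost}(z).$$

**Proof.** Put $B=\lceil c\,r^3\log(3m)\rceil$, and keep this value throughout the following recursion. If fewer than $B$ coordinates are free, list all their assignments. Otherwise, apply Lemma 4.3 to the free coordinates, and recurse on each partial assignment obtained.

When coordinates are fixed, a context induces a context for the remaining ones: the contributions of the fixed coordinates in $J$ are absorbed into $b$. Thus for each context, some branch loses at most a factor $\Delta^m$ per level. There are at most $m$ levels, which gives the inequality.

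Each level fixes at least a $1/(128r)$ fraction of the free coordinates, so the depth is also $O(r\log(3m))$. The branching is $(3m)^{O(r)}$, and each call takes time $2^B(3m)^{O(r)}$. This gives the time bound. ∎

### 4.3 Trimming a network

**Lemma 4.5** *There is a constant $c'\ge2$ with the following property. Let $N=\lceil c'n^8/\varepsilon\rceil$. Given a network of size at most $n$ and an integer $r>\rho(N)$, one can compute an $(n,\varepsilon)$-trimming in time $2^{O(r^3\log^4n)}(\log N)^{O(1)}$.*

**Proof.** Put $\Delta=1+1/N$. A *table* assigns to every ordered pair of distinct nodes a list of at most $n$ paths between them. A *$k$-solution* of a table is a source-sink path that is a concatenation of at most $k$ listed paths. The initial table lists the arcs, so every source-sink path is an $n$-solution of it. We maintain a collection of tables and use two operations.

*Halving.* Split every list into pairs, leaving at most one path unpaired. Let $(P_j^0,P_j^1)$ for $j\in[m]$ be all the pairs from all the lists, so that $m\le n^3$. If $m=0$, keep the table. Otherwise apply Lemma 4.4 to the vectors $u_j=s(P_j^1)-s(P_j^0)$. Replace the table by one new table for each $z\in Z$. This new table keeps the unpaired paths and the paths $P_j^{z_j}$.

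To analyze this operation, fix $\theta$ and $y$ as in Definition 3.2, and fix a $k$-solution of the old table. As the network is acyclic, the solution uses at most one path from each list. Let $J$ be the set of pairs from which it uses a member. Let $b$ be the sum of $y$, the states of the unpaired paths that it uses, and $\sum_{j\in J}s(P_j^0)$.

Every $s_z$ is then $y$ plus the state of a source-sink path. It is non-negative and has size $O(n)$. A cube formed from $\theta$, $s_z$ and at most $m$ of the vectors $u_j$ has size $O(n^4)$, which is at most $N$ for large $c'$. Since $r>\rho(N)$, the triple $(\theta,b,J)$ is a context. By Lemma 4.4, one of the new tables has a $k$-solution whose value is larger by a factor of at most $\Delta^{n^6}$.

*Doubling.* Suppose that every list has at most one path. Add to the list of $(v,v')$ all concatenations of a listed path from $v$ to some node $v''$ with a listed path from $v''$ to $v'$. The new lists have at most $n$ entries, and every $k$-solution becomes a $\lceil k/2\rceil$-solution.

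The complete algorithm is shown in Figure 1.

```
1  Start with the single table that lists all arcs
2  Repeat ⌈log n⌉ times
3      Repeat ⌈log n⌉ times: apply Halving to every table
4      Apply Doubling to every table
5  Output the union of the source-sink lists of all tables
```

Figure 1: The trimming algorithm.

After Line 3, every list has at most one entry, so Line 4 is applicable. After $\lceil\log n\rceil$ doublings, an $n$-solution has become a 1-solution, which is output. The total loss is at most $\Delta^{n^8}\le e^{\varepsilon/2}\le1+\varepsilon$.

There are $\lceil\log n\rceil^2$ rounds of halving. Each multiplies the number of tables by at most $2^{O(r^3\log^2n)}$, and the time bound follows. ∎

We now complete the proof of Theorem 3.4.

If (i) holds, apply Lemma 4.5 with $r$ polylogarithmic in $N$. This gives (ii). It also gives (iii): take $y=0$ and select the best path of the trimming. Values of $G$ can be compared in polynomial time by Proposition 2.1(i).

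If (ii) holds, then $2^{\rho(N)}$ is quasi-polynomial in $N$ by Lemma 4.2. This is (i).

Finally, suppose that (iii) holds and (i) fails. Put $k=\lfloor\rho(N)/3\rfloor$. Hard-wire a cube that attains $\rho(N)$, apply Lemma 4.1, run the QFPTAS with $\varepsilon=1/N$, and test the resulting assignment. This yields a circuit of size $2^{O(\log^dN)}$ for formulas with $k$ clauses, where $d$ is a constant. As (i) fails, there are infinitely many $N$ with $k^\gamma\ge\log^{d+1}N$. This contradicts Hypothesis H. ∎

## 5 Proof of the dichotomy for piecewise linear objectives

Having long needles is a first-order sentence over $\mathbb R$. So Theorem 3.6(iii) follows from Proposition 2.1(i).

### 5.1 Long needles imply hardness

Let $\Delta$ witness the long needles. After decreasing it, we may assume that it is rational. We show how to find a rational $(\Delta,2^r)$-needle in time polynomial in $r$.

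Suppose that $M_0$ affine functions define the cells, and take a real $(\Delta,K)$-needle with $K=2^{(r+1)(M_0+1)}$. Along its line, each of these functions either vanishes identically or has at most one zero. The $M_0+1$ intervals
$$[\,2^{(r+1)i},\,2^{(r+1)i+r}\,],\qquad i=0,\dots,M_0,$$
are disjoint. So one of them contains the value $|\tau|$ of none of these isolated zeros. After rescaling $u$, we obtain a $(\Delta,2^r)$-needle each of whose two halves lies in a single cell.

For a triple of cells $C_0,C_+,C_-$, consider the following conditions on the unknowns $(\theta,s,u)$:

- $(\theta,s)\in C_0$;
- $(\theta,s+u),(\theta,s+2^ru)\in C_+$ and $(\theta,s-u),(\theta,s-2^ru)\in C_-$;
- $G(\theta,s+\tau u)>\Delta G(\theta,s)$ for $\tau\in\{\pm1,\pm2^r\}$.

With the cells fixed, each of the last four conditions is linear or has a constant truth value, after taking reciprocals if necessary. We thus have a system of constantly many linear equations and strict or weak inequalities, with coefficients of size $O(r)$. By convexity, every solution is a $(\Delta,2^r)$-needle.

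We have shown that the system is solvable for one of the constantly many triples. Fourier–Motzkin elimination in fixed dimension finds a rational solution in polynomial time.

Now put $u_j=2^{j-1}u$ for $j\in[r]$. Every non-zero $a\in\{-1,0,1\}^r$ satisfies $1\le|\sum_ja_j2^{j-1}|<2^r$. So we have a $\Delta$-isolated $r$-cube, and Lemma 4.1 proves Theorem 3.6(ii). ∎

### 5.2 Trimming by tournaments

Take the coordinate functions of $s$, together with the parts linear in $s$ of all affine functions that describe the cells and the pieces. Scale them to integer linear forms $\ell_1,\dots,\ell_M$. For fixed $\theta$, $s$ and $\Delta$, consider the set of *bad displacements*
$$D=\{u:\ s+u\ge0,\ \ G(\theta,s+u)>\Delta G(\theta,s)\}. \tag{4}$$
There are real numbers $c_1,\dots,c_M$, depending on $\theta$, $s$ and $\Delta$, such that membership of $u$ in $D$ depends only on the signs of the numbers $\ell_i(u)-c_i$.

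**Lemma 5.1** *Let $K$ and $L$ be positive integers, and suppose that there is no $(\Delta,K)$-needle. Let $X\subseteq\mathbb Q_+^\beta$ be a finite non-empty set such that all non-zero values $|\ell_i(x-x')|$ with $x,x'\in X$ lie in $[2^{-L},2^L]$. In time polynomial in $K$, $L$ and the size of $X$, one can compute a set $T\subseteq X$ with*
$$|T|=O\bigl((KL)^M(1+\log|X|)\bigr)$$
*and with the following property. For all $\theta$, all $y\ge0$ and all $x\in X$, some $x'\in T$ satisfies $G(\theta,y+x')\le\Delta G(\theta,y+x)$.*

**Proof.** A *scale* is one of the powers $2^{-L},2^{-L+1},\dots,2^L$. For every vector $h=(h_1,\dots,h_M)$ of scales, partition $X$ into classes according to the residues
$$\lfloor\ell_i(x)/h_i\rfloor\bmod(2K+1),\qquad i\in[M].$$
Let $u$ be the difference of two members of one class. For each $i$, either $|\ell_i(u)|<h_i$ or $|\ell_i(u)|>2Kh_i$. Put $\sigma_i(u)=0$ in the first case, and $\sigma_i(u)=\operatorname{sgn}\ell_i(u)$ in the second.

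Given a set $\Sigma\subseteq\{-1,0,1\}^M$, say that $x'$ *covers* $x$ if $\sigma(x'-x)\in\Sigma$. Call $\Sigma$ *complete* on a class if, for any two members of the class, equal or not, one covers the other. In that case, by averaging, every non-empty subset of the class has a member that covers more than half of it. A greedy procedure therefore covers the class with at most $1+\log|X|$ of its members.

Let $T$ be the union of these covering sets over all $h$, all classes, and all complete $\Sigma$. Since $M$ is constant, the bounds on time and cardinality hold.

Now fix $\theta$, $y$ and $x$. Put $s=y+x$, and let $D$ and $c_1,\dots,c_M$ be as in (4). Let $h_i$ be the largest scale with $Kh_i\le|c_i|$, or let $h_i=2^{-L}$ if there is no such scale. We claim that every difference $u$ within the class of $x$ and every $\tau\in[1,K]$ satisfy
$$\operatorname{sgn}\bigl(\tau\ell_i(u)-c_i\bigr)=\begin{cases}-\operatorname{sgn}c_i&\text{if }\sigma_i(u)=0,\\ \sigma_i(u)&\text{otherwise.}\end{cases} \tag{5}$$

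Suppose first that $\sigma_i(u)=0$. Then either $|\tau\ell_i(u)|<Kh_i\le|c_i|$, or else $h_i=2^{-L}$ and hence $\ell_i(u)=0$. Suppose next that $\sigma_i(u)\ne0$. Then $h_i<2^L$, and the choice of $h_i$ gives $|c_i|<2Kh_i<|\ell_i(u)|$. This proves (5).

Consequently, for $\tau\in[1,K]$, membership of $\tau u$ in $D$ depends only on $\sigma(u)$. If both $u$ and $-u$ belonged to $D$, then $(\theta,s,u)$ would be a $(\Delta,K)$-needle. So the set
$$\Sigma=\{\sigma(u):\ u\text{ is a difference within the class of }x,\ u\notin D\}$$
is complete on this class. Some $x'\in T$ covers $x$ with respect to $\Sigma$, which means that $x'-x\notin D$. Since $s+(x'-x)=y+x'\ge0$, the desired inequality follows. ∎

Assume now that $G$ does not have long needles. For real $N\ge1$, let $K(N)$ be the supremum of $1$ and of all $K$ for which a $(1+1/N,K)$-needle exists. This function is finite and non-decreasing, and it is semialgebraic by Proposition 2.1(i). By Proposition 2.1(iii), there is an integer $d$ such that no $(1+1/N,N^d)$-needle exists for any $N\ge2$.

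Given an instance of size $n$, put $N=\lceil2n/\varepsilon\rceil$, $\Delta=1+1/N$ and $K=N^d$. Process the nodes reachable from the source in topological order, starting with the state set $\{0\}$. At node $v$, extend the states kept at its predecessors along the incoming arcs. Trim the resulting set to a set $T_v$ by Lemma 5.1, and store a path with each state. Here $L=O(n)$ and $\log|X|\le n$, so the total time is polynomial in $n/\varepsilon$.

Let $P$ be a path with $k$ arcs from the source to $v$. We claim that for every $y\ge0$, some $x\in T_v$ satisfies
$$G(\theta,y+x)\le\Delta^k\,G(\theta,y+s(P)).$$
This follows by induction on $k$: use the claim at the previous node, with the vector of the last arc added to $y$, and then use Lemma 5.1. At the sink, with $y=0$, the loss is at most $\Delta^n\le1+\varepsilon$. This proves Theorem 3.6(i). ∎

## 6 Examples

### 6.1 Benevolent and quasi-concave coordinates

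**The problem.** Write $s=(s',s'')$, where either part may be empty. Let $G$ be semialgebraic and quasi-concave in $s''$. Assume that for some integer $g\ge1$ and all $\lambda>1$,
$$G(\theta,t',s'')\le\lambda^gG(\theta,s',s'')\qquad\text{whenever } s'/\lambda\le t'\le\lambda s'. \tag{6}$$
This is the form of Condition C.3(i) in [21]. The class includes objectives that satisfy (6) in all coordinates but one and are monotone in the remaining one.

**Isolation dimension.** We show that $\rho(N)=O(\log N)$. Take a $(1+1/N)$-isolated $r$-cube. The $2^r$ points $s+u(z)$ with $z\in\{0,1\}^r$ lie in the box $[0,2s]$, because $s-u(z)\ge0$. Divide every side of this box into $2g(N+1)$ equal parts.

If $2^r>(2g(N+1))^\beta$, two of the points lie in the same small box. Their difference is a vector $v=u(a)$ with $a\neq0$ and $|v_i|\le\eta s_i$, where $\eta=1/(g(N+1))$. By quasi-concavity, $G(\theta,s',s''\pm v'')\le G(\theta,s)$ for one choice of sign. For that sign, (6) gives
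$$G(\theta,s\pm v)\le(1-\eta)^{-g}G(\theta,s)\le(1+1/N)\,G(\theta,s),$$
a contradiction. Thus the objectives usually treated by rounding and those usually treated by enumerating extreme points satisfy the same criterion.

### 6.2 Concave costs with a forbidden hypersurface

**The problem.** Let $f:\mathbb R_+^\beta\to\mathbb R$ be concave and semialgebraic, and let $p$ be a fixed rational polynomial of degree $d$. Given $\theta$, we ask whether some path has $f(s)\le\theta$ and $p(s)\ne0$. The states with this property need not include any extreme point of the reachable set. Put $G=1$ on these states, and $G=2$ elsewhere.

**Isolation dimension.** We show that $\rho(N)\le d$. The center $s$ of an isolated cube has $f(s)\le\theta$ and $p(s)\ne0$. The concave function $a\mapsto f(s+u(a))$ on $[-1,1]^r$ has a supergradient at $0$. Reverse generators so that this supergradient is non-positive.

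Then $f(s+u(z))\le\theta$ for all $z\in\{0,1\}^r$. Isolation forces $p(s+u(z))=0$ for $z\neq0$. If $r>d$, then $\sum_z(-1)^{z_1+\dots+z_r}p(s+u(z))=0$, and so $p(s)=0$, a contradiction. Hence Lemma 4.5 with $\varepsilon=1/2$ decides the question exactly in time $2^{O(\log^4n)}$.

### 6.3 A knapsack with a forbidden range of loads

**The problem.** Given parameters $W$ and $a$, we maximize the profit $s_2$. The load $s_1$ must be at most $W$ and must avoid the open interval $(W-2a,W-a)$. A lighter state need not dominate a heavier one.

**Needles.** In a $(\Delta,K)$-needle, the center is feasible and $|u_2|\le s_2/K$. If $K$ is large in terms of $\Delta$, the profit remains at least $s_2/\Delta$ for $|\tau|\le3$. So the points with $1\le|\tau|\le3$ must be infeasible.

Put $\delta=|u_1|$. The loads $s_1-\delta$ and $s_1-3\delta$ both lie in the forbidden interval, so $2\delta<a$. It also follows that $s_1\ge W-a$, and hence $s_1+\delta>W$. Together with $s_1-\delta<W-a$, this gives $2\delta>a$, a contradiction. By Theorem 3.6, the problem has an FPTAS.

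If the lower end of the forbidden interval is instead an independent parameter, then $a=0$ and $s_1=W$ give long needles. Approximation on chains is then NP-hard.

### 6.4 Two hard objectives from Woeginger's paper

Section 9 of [21] considers the objective $(s_1-s_2)^2$, and also the maximization of $s_3$ subject to $s_1^2+s_2^2\le W$. Both have $\Delta$-isolated $r$-cubes of size $O(r^2)$, for every $\Delta$.

- For the first, take $s=(2^r,2^r)$ and $u_j=(2^{j-1},0)$.
- For the second, take $W=2\cdot4^r$, $s=(2^r,2^r,1)$ and $u_j=2^{j-1}(1,-1,0)$.

## 7 Discussion of isolated cubes

### 7.1 Needles do not suffice for curved objectives

Put $x=s_1-\theta_1$ and $y=s_2-\theta_2$, and let
$$G=1+\frac{x^2|y|}{x^4+y^2},$$
with $G=1$ at $x=y=0$. For $x\ne0$ we have $G=1+t/(1+t^2)$, where $t=|y|/x^2$.

Take $\theta=s=(16^{r+1},16^{r+1})$ and $u_j=(4^j,16^j)$. If $j$ is the last non-zero position of $a$, then at the point $s+u(a)$ we have $|x|/4^j\in[2/3,4/3]$ and $|y|/16^j\in[14/15,16/15]$. Hence $t\in[1/2,12/5]$ and $G>4/3$. By Lemma 4.1, approximation within a factor $4/3$ is NP-hard.

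Yet $G$ does not have long needles. Suppose that there were $(\Delta,K)$-needles with $\Delta$ fixed and $K\to\infty$. Along them, $t$ stays in a fixed compact subinterval of $(0,\infty)$. Write $x=x_0+\tau x_1$ and $y=y_0+\tau y_1$. Pass to subintervals of $[1,K]$ whose endpoint ratio tends to infinity, and on which one term dominates each of these two sums by a factor tending to infinity.

On these subintervals, $t$ is asymptotically proportional to $\tau^{e_y-2e_x}$, where $e_x,e_y\in\{0,1\}$ are the degrees of the dominating terms. The bounds on $t$ force $e_x=e_y=0$. But then $G=(1+o(1))\,G(\theta,s)$ there, a contradiction. So Theorem 3.6 does not extend to semialgebraic objectives unless P = NP.

### 7.2 Quasi-polynomial trimmings cannot be avoided

Let $G=1$ if $s_1+\theta_1s_2\le\theta_2$, and $G=2$ otherwise. Then $\rho(N)=0$. For $\varepsilon<1$, however, a trimming must contain a shortest path for the weights $s_1+\theta_1s_2$, for every $\theta_1$ of moderate size. By the lower bound of Carstensen [5] on parametric shortest paths, in the version of Mulmuley & Shah [15] with short weights, this can require $n^{\Omega(\log n)}$ paths; see also [11]. Thus "quasi-polynomial" cannot be replaced by "polynomial" in Theorem 3.4(ii).

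### 7.3 Non-additive coordinates

Our algorithms can carry along further coordinates $t$ that are ex-benevolent in the sense of [21]. Suppose that:

- the transitions of $t$ do not depend on $s$, and satisfy Conditions C.4 and C.5 of [21];
- the increments of $s$ depend only on the input and the decision;
- the objective satisfies Condition C.3(i) in $t$, uniformly in $\theta$ and $s$.

Run Woeginger's trimmed program on $t$ alone, and make its retained states the nodes of a network. For each decision, draw an arc to the representative of the resulting state, labelled with the increment of $s$.

Every decision sequence then gives a path that ends at a representative $[D,\Delta^n]$-close to its true value of $t$, in the notation of [21]. For each final node, treat its value of $t$ as part of $\theta$ and apply our scheme, provided that the objective, read in this way, meets the criterion of Theorem 3.4 or 3.6. The additional loss is at most $\Delta^{2gn}$, which is at most $1+\varepsilon$ for $\Delta=1+\varepsilon/(4gn)$.

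## 8 Conclusion

For additive dynamic programs with a semialgebraic objective, the isolation dimension determines whether quasi-polynomial trimming is possible. Under Hypothesis H, it also determines whether a QFPTAS exists. For piecewise linear objectives, needles give a decidable dichotomy between an FPTAS and NP-hardness.

Three questions remain open here. We have not characterized the curved objectives that have an FPTAS rather than only a QFPTAS. We do not know whether polylogarithmic growth of $\rho$ is decidable. Finally, the classification does not cover feasibility tests in every phase or general non-additive transitions, such as those in the completion time variance program of [21].

## References

[1] J. Balogh, R. Morris, and W. Samotij, 2015. Independent sets in hypergraphs, *Journal of the AMS 28*, 669–709.

[2] F. Barth, S. Funke, and C. Proissl, 2022. An upper bound on the number of extreme shortest paths in arbitrary dimensions, *Proceedings of ESA 2022*.

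[3] S. Basu, R. Pollack, and M.-F. Roy, 2006. *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer.

[4] C. Bazgan, A. Herzel, S. Ruzika, C. Thielen, and D. Vanderpooten, 2023. Approximating multiobjective optimization problems: How exact can you be?, arXiv:2305.15142.

[5] P.J. Carstensen, 1983. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, PhD thesis, University of Michigan.

[6] D. Gusfield, 1980. *Sensitivity Analysis for Combinatorial Optimization*, PhD thesis, University of California, Berkeley.

[7] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi, 2014. Fully polynomial time approximation schemes for stochastic dynamic programs, *SIAM Journal on Discrete Mathematics 28*, 1725–1796.

[8] A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, and D. Vanderpooten, 2019. One-exact approximate Pareto sets, arXiv:1908.10561.

[9] O. Ibarra and C.E. Kim, 1975. Fast approximation algorithms for the knapsack and sum of subset problems, *Journal of the ACM 22*, 463–468.

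[10] R. Impagliazzo, R. Paturi, and F. Zane, 2001. Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences 63*, 512–530.

[11] K. Gajjar and J. Radhakrishnan, 2018. Parametric shortest paths in planar graphs, arXiv:1811.05115.

[12] C. McDiarmid, 1989. On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press, 148–188.

[13] N. Megiddo, 1983. Applying parallel computation algorithms in the design of serial algorithms, *Journal of the ACM 30*, 852–865.

[14] S. Mittal and A.S. Schulz, 2013. A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one, *Operations Research 61*, 386–397.

[15] K. Mulmuley and P. Shah, 2001. A lower bound for the shortest path problem, *Journal of Computer and System Sciences 63*, 253–267.

[16] E. Nikolova, J.A. Kelner, M. Brand, and M. Mitzenmacher, 2006. Stochastic shortest paths via quasi-convex maximization, *Proceedings of ESA 2006*, 552–563.

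[17] C.H. Papadimitriou and M. Yannakakis, 2000. On the approximability of trade-offs and optimal access of web sources, *Proceedings of FOCS 2000*, 86–92.

[18] N. Sauer, 1972. On the density of families of sets, *Journal of Combinatorial Theory A 13*, 145–147.

[19] D. Saxton and A. Thomason, 2015. Hypergraph containers, *Inventiones Mathematicae 201*, 925–992.

[20] S. Shelah, 1972. A combinatorial problem; stability and order for models and theories in infinitary languages, *Pacific Journal of Mathematics 41*, 247–261.

[21] G.J. Woeginger, 2001. When does a dynamic programming formulation guarantee the existence of an FPTAS?, ECCC Report TR01-084. Journal version in *INFORMS Journal on Computing 12* (2000), 57–74.

[22] G. Yang and E. Nikolova, 2015. Approximation algorithms for route planning with nonlinear objectives, arXiv:1511.07412.
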